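\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\sss}{\mathbf{s}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\inner}[1]{\langle #1 \rangle}

\title{Learning Rules-First Cascades in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rules-first classifier consults simple rules and falls back on a linear classifier. We study the general form of this idea: a cascade of $k$ linear classifiers of norm at most $B$, each of which decides when it is confident, passes the example on otherwise, and never votes for the wrong label on an example that reaches it. The rules are arbitrary directions in a Hilbert space, and neither the inputs nor the weights need be sparse. A cascade is determined by $\poly(k,B)$ examples in any dimension, but its margin can be $B^{-\Omega(k)}$, and the standard dimension-free methods take time exponential in a power of $k$ or of $B$. We give a distribution-free learner whose sample size and number of operations on inner products are $\exp\big(k^{\alpha}\log^{O(1/\alpha)}(16kB)\big)$ for every $\alpha\in(0,1]$. The proof shows that every finite set of vectors has a small, explicit family of subsets, one of which carries a linear signal for any labeling by a cascade.
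\end{abstract}

\section{Introduction}

Many classifiers decide in stages. A mail filter may first look for known malware, then for a trusted sender, then for the marks of a bulk campaign, and only then weigh the words of the message. Each stage answers when it is sure and hands the remaining cases to the next one. The order matters, because an early stage must be able to overrule everything that follows it.

\citet{cohen2019} formalized the case of two stages. In their rules-first classifiers, a few coordinates force the positive label, and a linear classifier of bounded norm handles the other examples. They gave a polynomial-time greedy learner whose sample complexity depends only logarithmically on the dimension. Their algorithm relies on two properties of the model. Rules are coordinates, so the candidates can be listed. Rules never conflict, so each candidate can be checked in isolation.

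We drop both properties. There are $k$ stages, and each is a vector of norm at most $B$. An example exits at the first stage that classifies it with margin, and the stages before that one must not lean towards the wrong label. Nothing is required of the later stages. We call such a distribution a \emph{cascade}. Cascades include ordered rules for both labels, votes whose ties are broken by further votes, and linear classifiers with $k$ unbounded weights that do not nearly cancel. The definition is invariant under rotations, so it also covers all of these in an unknown basis or in the feature space of a kernel.

Statistically, cascades are easy: $\poly(k,B)$ examples suffice in any dimension. The difficulty is computational. Linear programming needs a number of examples that grows with the dimension. The Perceptron needs up to $B^{O(k)}$ updates. Random projection followed by exhaustive search takes time $\exp(\tilde O(B^2))$. When $k$ and $B$ are polynomially related and the dimension is unbounded, each dimension-free bound is exponential in a fixed power of $k$.

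Is such a dependence necessary? We prove that it is not. Cascades can be learned, under every distribution and in every dimension, in time $\exp((kB)^{o(1)})$, counting an inner product as one operation. The algorithm first builds a family of subsets of the sample without looking at the labels. It then searches for a subset on which the labels correlate with a linear function. We show that such a subset exists by a search over the stages. Each round of the search shortens the range of relevant stages by a large factor, while losing only a polylogarithmic factor in the exponent that separates the early stages from the late ones.

Decision lists are the special case in which each stage is a single coordinate, and they have a long history in learning theory. Section~\ref{sec:related} discusses this literature and credits the tools that we use.

\section{Preliminaries}

Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $[m]=\{1,\dots,m\}$. For matrices, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_{\rm op}$ is the operator norm. We write $\log$ for the base two logarithm.

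\paragraph{Learning model:}
Examples are drawn i.i.d.\ from a distribution $\DD$ on pairs $(\xx,y)$ with $\xx\in\reals^d$, $\|\xx\|\le1$ and $y\in\{\pm1\}$. With probability at least $0.99$, the learner must output a classifier whose error is at most $\epsilon$. The classifier may have any form, and our time bounds also cover its evaluation. The algorithm accesses the examples only through inner products, and we count one inner product as one operation. For rational inputs, the cost in bit operations is larger by a factor polynomial in $d$, the sample size and the bit length.

\paragraph{Subsets of a sample:}
Fix a sample $(\xx_1,y_1),\dots,(\xx_m,y_m)$. For $A,C\subseteq[m]$ with $C\ne\emptyset$, and a function $f$ on $C$, let
\[
\mu(A)=\frac{|A|}{m},\qquad \mu(A\mid C)=\frac{|A\cap C|}{|C|},\qquad
\avg_C f=\frac1{|C|}\sum_{i\in C}f(i),\qquad \sss_C=\frac1m\sum_{i\in C}y_i\xx_i .
\]

\paragraph{Boosting:}
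We use boosting by filtering in the following form \citep{schapire1990,freund1995}. Let a class of distributions with deterministic labels be closed under reweighting. Suppose that for every distribution in the class, a learner returns with probability $0.9$ a classifier whose error is at most $\frac12-\xi$. Then error $\epsilon$ can be reached with an overhead of $\poly(1/\xi,1/\epsilon)$ in examples and time.

\section{The Cascade Learning Problem}

\begin{definition}
Let $k\ge1$, $B\ge1$ and $0\le\tau\le\frac14$. A distribution, or a sample, is a \emph{$(k,B,\tau)$-cascade} if there are vectors $\ww_1,\dots,\ww_k$ of norm at most $B$ such that (almost) every example $(\xx,y)$ has an index $t$ with
\begin{equation}\label{eq:cascade}
y\inner{\ww_t,\xx}\ge1\qquad\text{and}\qquad y\inner{\ww_s,\xx}\ge-\tau\quad\text{for all }s<t .
\end{equation}
The least such $t$ is the \emph{stage} of the example.
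\end{definition}

The main case is $\tau=0$. A positive $\tau$ lets a stage lean very slightly the wrong way. The label is a function of $\xx$: it is the sign of the first $\inner{\ww_t,\xx}$ whose absolute value is at least $\frac12$. Reweighting a cascade gives a cascade.

The class $\mathcal H_{2,0}$ of \citet{cohen2019} consists of vectors $\ww_a+\ww_b$, where $\ww_a$ has bounded norm and $\ww_b$ has $k$ nonzero entries of any sign and size. Their greedy algorithm applies when the large entries act as rules for one label. The first part of the next proposition shows that cascades cover much more of this class.

\begin{proposition}\label{prop:examples}
After the inputs are scaled into the unit ball, the following are cascades with $\tau=0$.
\begin{enumerate}
\item Inputs in $\{0,1\}^d$ have at most $L$ ones, and $\ww=\ww_a+\ww_b$, where $\|\ww_a\|\le B_0$ and $\ww_b$ is supported on a set $\mathcal K$ of size $k$. For some $c\in(0,1]$, every example satisfies $y\inner{\ww,\xx}\ge1$, and also $y\inner{\ww,\xx}\ge c|\ww(j)|$ for each $j\in\mathcal K$ with $\xx(j)=1$. There are $k+1$ stages, and $B=\sqrt L(B_0+\sqrt k/c)$.
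\item Inputs are integer vectors of norm at most $B_1$. The label is the sign of the first nonzero value among $\inner{\vv_1,\xx},\dots,\inner{\vv_k,\xx}$, where the $\vv_t$ are integer vectors of norm at most $B_2$. There are $k$ stages, and $B=B_1B_2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first part, list $\mathcal K$ as $j_1,\dots,j_k$ in decreasing order of $|\ww(j)|$. Put $c_t=\max\{1,c|\ww(j_t)|\}$ and $c_{k+1}=1$. Let $\ww_t$ be $\ww/c_t$ with the coordinates $j_1,\dots,j_{t-1}$ set to zero. Then $\|\ww_t\|\le B_0+\sqrt k/c$. Let $t$ be least with $\xx(j_t)=1$, or $t=k+1$ if there is none. For all $s\le t$ we have $\inner{\ww_s,\xx}=\inner{\ww,\xx}/c_s$, which gives \eqref{eq:cascade}. The second part holds because a nonzero integer has absolute value at least one.
\end{proof}

Taking rapidly decreasing weights in the first part gives an ordered list of rules for both labels, followed by a linear classifier. Our results on cascades are as follows.
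\begin{itemize}
\item Their sample complexity is polynomial in $k$ and $B$ (Theorem~\ref{thm:sample}).
\item They can be learned in time $\exp((kB)^{o(1)})$, whatever the dimension (Theorem~\ref{thm:main}).
\item A single linear classifier that fits a cascade with margin may need norm $(B/2)^k$ (Lemma~\ref{lem:norm}).
\end{itemize}

\section{Sample Complexity}

\begin{theorem}\label{thm:sample}
Without limits on computation, $(k,B,\tau)$-cascades can be learned from $O(k^2B^2/\epsilon^2)$ examples.
\end{theorem}

\begin{proof}
Let $\phi(z)$ and $\psi(z)$ be $2-2z$ and $-4z-1$, clipped to $[0,1]$. Given $k$ vectors of norm at most $B$, put $z_t=y\inner{\ww_t,\xx}$ and define
\[
\ell_{k+1}=1,\qquad \ell_t=\min\{\phi(z_t),\ \psi(z_t)+\ell_{t+1}\}.
\]
The true vectors have $\ell_1=0$. For any vectors, consider the predictor that follows the first $\inner{\ww_t,\xx}$ of absolute value at least $\frac12$. If it errs or is undefined, then $\ell_1=1$.

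Since $\min\{a,b\}=(a+b-|a-b|)/2$, the contraction lemma bounds the Rademacher complexity of a minimum by the sum of the two complexities. Each stage therefore adds at most $6B/\sqrt m$. The Rademacher generalization bound \citep[Chapter 26]{ssbd2014}, applied to vectors with zero empirical loss, gives error $O(kB/\sqrt m)$.
\end{proof}

\section{A Subexponential Algorithm}

Let $K$ be the least power of two with $K\ge16kB^2$, and let $\Lambda=25\log K\ge100$. Let $J\ge6$ be the least integer with $\prod_{j=6}^J\Lambda^{j-1}\ge k$, and put
\[
\gamma=K^{-4\Lambda^{6J}},\qquad R=\log(1/\gamma).
\]
The product is at least $\Lambda^{(J-5)^2/2}$, so $J=O(1+\sqrt{\log k/\log\Lambda})$. Hence, for every $\alpha\in(0,1]$,
\begin{equation}\label{eq:R}
R\le(\log K)^{O(1)}\,2^{O(\sqrt{\log k\cdot\log\log K})}\le k^{\alpha}(\log K)^{O(1/\alpha)} .
\end{equation}

\begin{theorem}\label{thm:main}
For $\tau\le2^{-R}$, every $(k,B,\tau)$-cascade can be learned from $2^{O(R)}\poly(1/\epsilon)$ examples in time $2^{O(R^3)}\poly(1/\epsilon)$.
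\end{theorem}

Note that $R^3$ also satisfies \eqref{eq:R}. We derive the theorem from the following statement about finite sets of vectors.

\begin{theorem}\label{thm:structure}
Given $m\ge1/\gamma$ vectors $\xx_1,\dots,\xx_m$ in the unit ball, one can compute in time $2^{O(J\log^2m)}$ a family $\FF$ of $2^{O(J\log^2m)}$ subsets of $[m]$ with the following property. For every labeling that makes the sample a $(k,B,\gamma)$-cascade, some $C\in\FF$ has $\|\sss_C\|\ge\gamma$.
\end{theorem}

\subsection{The Weak Learner}

Let $m=\lceil c\gamma^{-5}\rceil$ for a large absolute constant $c$. The learner \emph{CellRule} draws and stores $m$ examples, a uniformly random subset $I\subseteq[m]$, and a uniformly random index $i^*\in[m]$. Its hypothesis $g$ is evaluated at $\xx$ as follows.
\begin{enumerate}
\item If $i^*\in I$, return $0$. Otherwise, replace $\xx_{i^*}$ by $\xx$ and compute $\FF$.
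\item Find $\hat C\in\FF$ that maximizes $\|\sss_{C\cap I}\|$, breaking ties by a fixed rule.
\item Return $\inner{\sss_{\hat C\cap I},\xx}$ if $i^*\in\hat C$, and $0$ otherwise.
\end{enumerate}

\begin{lemma}\label{lem:weak}
If $\DD$ is a $(k,B,\gamma)$-cascade, then $\E[y\,g(\xx)]\ge\gamma^2/8$. The expectation is over the stored data and a fresh example $(\xx,y)$.
\end{lemma}

\begin{proof}
Put the fresh example, with its label, in position $i^*$. The resulting sample is i.i.d.\ and independent of $i^*$ and $I$. Averaging over $i^*$ gives
\[
\E[y\,g(\xx)]=\E\inner{\sss_{\hat C\cap I},\sss_{\hat C\setminus I}} .
\]
Let $\Delta=\max_{C\in\FF}\|\sss_{C\cap I}-\sss_{C\setminus I}\|$. Given the sample, each of these norms is the norm of a Rademacher sum. It has mean at most $1/\sqrt m$ and changes by at most $2/m$ when one sign changes. The bounded differences inequality gives $\E\Delta\le(1+\sqrt{2\ln|\FF|})/\sqrt m\le\gamma^2/16$.

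By Theorem~\ref{thm:structure}, $2\|\sss_{\hat C\cap I}\|\ge\gamma-\Delta$. Therefore
\[
\inner{\sss_{\hat C\cap I},\sss_{\hat C\setminus I}}\ge\|\sss_{\hat C\cap I}\|^2-\Delta\ge\gamma^2/4-2\Delta ,
\]
and the lemma follows by taking expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The values of $g$ lie in $[-1,1]$. Thresholding $g$ at a uniformly random point of this interval gives a classifier with the same expected correlation. With probability at least $\gamma^2/16$, its correlation with the label is at least $\gamma^2/16$. Repeating $O(\gamma^{-2})$ times and validating on fresh examples gives a weak learner with advantage $\Omega(\gamma^2)$. Boosting completes the proof, since $\log m=O(R)$ and $J\le R$.
\end{proof}

We now prove Theorem~\ref{thm:structure}. Fix a labeling that is a $(k,B,\gamma)$-cascade. Let $P_t\subseteq[m]$ be the set of examples whose stage is at most $t$, so that
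\[
\emptyset=P_0\subseteq P_1\subseteq\dots\subseteq P_k=[m].
\]
Call a set $C$ \emph{balanced} if $\|\sss_C\|<\gamma$. The aim is to reach a set $C\in\FF$ in which $P_{t-1}$ is far rarer than $P_t$, for some $t$. On such a set $\ww_t$ correlates with the labels, so the set is not balanced.

\subsection{Rare Stages Are Clustered}

For a nonempty $C\subseteq[m]$ and $\delta>0$, let $\Sigma=\frac1{|C|}\sum_{i\in C}\xx_i\xx_i^\top$ and $\tx_i=(\mathrm{Id}+\Sigma/\delta)^{-1/2}\xx_i$. Then
\begin{equation}\label{eq:white}
\|\tx_i\|\le1,\qquad \frac1{|C|}\sum_{i\in C}\tx_i\tx_i^\top\preceq\delta\,\mathrm{Id}.
\end{equation}
Let $G(C,\delta)$ be the graph on $C$ in which $i$ and $j$ are adjacent when $|\inner{\tx_i,\tx_j}|\ge1/K$. Loops are allowed. If $\Gamma$ is the Gram matrix of the $\xx_i$ with $i\in C$, then the Gram matrix of the $\tx_i$ is $\Gamma(\mathrm{Id}+\Gamma/(\delta|C|))^{-1}$. The graph can thus be computed from unlabeled inner products. By \eqref{eq:white}, the neighborhood $N_z$ of any vertex $z$ satisfies
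\begin{equation}\label{eq:nbhd}
\mu(N_z\mid C)\le K^2\delta .
\end{equation}

\begin{lemma}\label{lem:cluster}
Suppose that $C$ is balanced, $\mu(P_t\mid C)\le\delta$ and $\delta\mu(C)\ge\gamma$. Then, in $G(C,\delta)$:
\begin{enumerate}
\item $P_t\cap C$ is covered by at most $K$ neighborhoods.
\item Every $U\subseteq P_t\cap C$ contains at least $|U|^2/K$ ordered adjacent pairs, counting loops.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $s\le t$ and let $p_i=y_i\inner{\ww_s,\xx_i}$. We have $|p_i|\le B$ everywhere, and $p_i\ge-\gamma$ outside $P_{s-1}$. Writing $|p_i|=p_i+2\max\{0,-p_i\}$ gives
\[
\frac1m\sum_{i\in C}|p_i|\le B\gamma+2\gamma+2B\mu(P_{s-1}\cap C)\le5B\delta\mu(C).
\]
Hence $\ww_s^\top\Sigma\ww_s\le5B^2\delta$, and $\tilde\ww=(\mathrm{Id}+\Sigma/\delta)^{1/2}\ww_s$ has $\|\tilde\ww\|^2\le6B^2$.

An example $i\in C$ of stage $s$ has $y_i\inner{\tilde\ww,\tx_i}\ge1$. It follows that $\|\tx_i\|^2\ge1/(6B^2)$, so $i$ has a loop. For $n$ distinct, pairwise nonadjacent examples of stage $s$,
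\[
n^2\le6B^2\Big\|\sum_iy_i\tx_i\Big\|^2\le6B^2\left(n+n^2/K\right)\le6B^2n+n^2/2 ,
\]
so $n\le12B^2$. Summing over the stages, at most $K$ vertices of $P_t\cap C$ are pairwise nonadjacent. The neighborhoods of a maximal such set give the first claim. Tur\'an's theorem states that a simple graph on $U$ with average degree $\bar d$ has an independent set of size at least $|U|/(\bar d+1)$. This gives the second claim.
\end{proof}

\subsection{Cells of Bounded Overlap}

The neighborhoods are small, but a single point can lie in very many of them. We next replace them by small sets of bounded overlap. In this subsection $h\ge100$ is an integer with $3h^2<m$, and
\[
\delta=K^{-20h^2},\qquad\beta=K^{-2h^2},\qquad\eta=K^{-3h^3}.
\]

\begin{lemma}\label{lem:children}
Given a set $C$ of size $n$, one can compute in time $\poly(m)$, without the labels, nonempty subsets of $C$ called its \emph{children} such that:
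\begin{enumerate}
\item Each child has at most $2\beta n$ elements.
\item Each point lies in at most $K^{2h}$ children.
\item All but $2\eta n^2$ of the ordered adjacent pairs of $G(C,\delta)$ lie in a common child.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with the adjacency matrix $A$ of $G(C,\delta)$, and let $d_i$ denote its current row sums. Put $\theta=K^{-h}/4$. Call a nonempty set $X$ of non-isolated vertices \emph{cohesive} if each $i\in X$ has at least $\theta d_i$ neighbors in $X$. Repeat the following until $A=0$.
\begin{itemize}
\item If some vertex has $0<d_i<\eta n$, set its row and column to zero.
\item Otherwise, find a cohesive set $X$ with $|X|\le2\beta n$, output it, and set $A$ to zero on $X\times X$.
\end{itemize}
The first operation discards at most $2\eta n^2$ ordered pairs in total. Each time a vertex is output, its degree is at least $\eta n$ and is then multiplied by at most $1-\theta$. It is therefore output at most $1+\theta^{-1}\ln(1/\eta)\le K^{2h}$ times. It remains to show that the second operation can always be carried out.

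\medskip\noindent\emph{Candidates.}
Restrict $A$ to the non-isolated vertices, whose degrees are all at least $\eta n$. Let $D$ be the diagonal matrix of degrees, and put $v=\sum_id_i$, $W=D^{-1}A$ and $Q=D^{-1/2}AD^{-1/2}$. The matrix $W$ is stochastic, and $Q$ is symmetric with $\|Q\|_{\rm op}\le1$. The sets
\[
X_0=\{i:d_i\ge v/(\beta n)\},\qquad X_{i,s}=\{j:(W^s)_{ij}\ge1/(\beta n)\}
\]
have at most $\beta n$ elements each. The candidates are $X_0$ and the sets $X_{i,s}\cup X_{i,s+1}$ for $1\le s\le3h^2$. From each candidate, repeatedly remove a vertex $j$ that has fewer than $\theta d_j$ remaining neighbors. Any nonempty remainder is cohesive. Suppose, for a contradiction, that every candidate is emptied.

Order a candidate $X$ by time of removal. Each $j\in X$ has fewer than $\theta d_j$ neighbors $l\in X$ with $l\ge j$ in this order. By Cauchy--Schwarz, for vectors $a,b$ supported on $X$,
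\[
\sum_{j\le l}A_{jl}\frac{|a_j|}{\sqrt{d_j}}\frac{|b_l|}{\sqrt{d_l}}\le\sqrt\theta\,\|a\|\|b\| .
\]
The same bound holds for the pairs with $j\ge l$. Thus every candidate satisfies
\begin{equation}\label{eq:peel}
\|Q_{X\times X}\|_{\rm op}\le2\sqrt\theta=K^{-h/2}.
\end{equation}

\medskip\noindent\emph{An upper bound on powers of $Q$.}
Write $Q^s=L_s+S_s$, where $L_s$ keeps the entries $(i,j)$ with $j\in X_{i,s}$. Since $(Q^s)_{ij}^2=(W^s)_{ij}(W^s)_{ji}$,
\[
\|S_s\|_F^2\le\frac1{\beta n}\sum_{i,j}(W^s)_{ji}\le\frac1\beta .
\]
Row $i$ of $L_{s+1}$ is the restriction to $X_{i,s+1}$ of row $i$ of $L_sQ+S_sQ$. Applying \eqref{eq:peel} row by row gives
\[
\|L_{s+1}\|_F\le K^{-h/2}\|L_s\|_F+\beta^{-1/2}.
\]
Also, $\|L_1\|_F^2\le\sum_{i,j}A_{ij}/(d_id_j)\le1/\eta$. For $s=3h^2+1$ we obtain $\|L_s\|_F\le1+2\beta^{-1/2}$, and hence
\begin{equation}\label{eq:upper}
\|Q^s\|_F\le4\beta^{-1/2}.
\end{equation}

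\medskip\noindent\emph{A lower bound.}
By \eqref{eq:peel}, at most $v/2$ ordered adjacent pairs lie inside $X_0$. Therefore $\sum_{i\notin X_0}d_i\ge v/4$. Let $F$ be the matrix with rows $\sqrt{d_i/v}\;\tx_i\otimes\tx_i$, and let $F_0$ be $F$ with the rows in $X_0$ set to zero. Both have Frobenius norm at most one, so
\[
\|QF_0\|_F\ge\inner{F,QF_0}=\frac1v\sum_{j\notin X_0}\sum_iA_{ij}\inner{\tx_i,\tx_j}^2\ge\frac1{4K^2}\ge K^{-5/2}.
\]
Expanding $F_0$ in the eigenvectors of $Q$ and applying Jensen's inequality gives $\|Q^sF_0\|_F\ge K^{-5s/2}$.

For any matrix $Z$ with $\|Z\|_F=1$, \eqref{eq:white} gives $\sum_i(\tx_i^\top Z\tx_i)^2\le\sum_i\|Z\tx_i\|^2\le\delta n$. Outside $X_0$ we have $d_i/v<1/(\beta n)$, so $\|F_0\|_{\rm op}^2\le\delta/\beta$. Together with \eqref{eq:upper}, this yields
\[
K^{-(15h^2+5)/2}\le\|Q^s\|_F\|F_0\|_{\rm op}\le4\sqrt\delta/\beta=4K^{-8h^2},
\]
which is false for $h\ge100$.
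\end{proof}

Apply Lemma~\ref{lem:children} to $C$, then to each child $X$ with its own graph $G(X,\delta)$, and so on to depth $h$. We call the nodes of this tree, including its root, the \emph{cells} of $C$. Each point lies in at most
\[
\omega=K^{3h^2}
\]
cells, so there are at most $\omega m$ cells. The next lemma shows that even a very small part of $P_t$ can be followed down the tree to a cell in which $P_t$ is dense.

\begin{lemma}\label{lem:zoom}
Suppose that all cells of $C$ are balanced and $\mu(C)\ge K^{2h^3}\gamma$. Let $U\subseteq P_t\cap C$ satisfy $\mu(U\mid C)\ge K^{-h^3}$. Then some cell $X$ has
\[
\mu(P_t\mid X)>\delta\qquad\text{and}\qquad|U\cap X|\ge K^{-3h^2}|U| .
\]
\end{lemma}

\begin{proof}
We descend from the root and stop as soon as $\mu(P_t\mid X)>\delta$. We maintain that the cell $X$ at depth $i$ satisfies
\[
|U\cap X|\ge K^{-3hi}|U|,\qquad\mu(U\mid X)\ge K^{-h^3+ih^2}.
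\]
The second inequality forces a stop by depth $h$.

Suppose that we have not stopped at $X$, and let $U'=U\cap X$. We have $\delta\mu(X)\ge K^{-23h^2-h^3}\mu(C)\ge\gamma$, so Lemma~\ref{lem:cluster} gives $|U'|^2/K$ ordered adjacent pairs in $U'$. Of these, at most $2\eta|X|^2\le|U'|^2/(2K)$ lie in no common child. Summing over the children $Y$ of $X$,
\[
\sum_Y|U'\cap Y|^2\ge\frac{|U'|^2}{2K},\qquad\sum_Y|U'\cap Y|\le K^{2h}|U'| .
\]
Some child therefore has $|U'\cap Y|\ge K^{-3h}|U'|$. Since $|Y|\le2\beta|X|$, the density of $U$ grows by a factor of at least $K^{-3h}/(2\beta)\ge K^{h^2}$.
\end{proof}

\subsection{Construction of the Family}

The construction has levels $j=J,J-1,\dots,5$. Put $r_j=\Lambda^{5j}$. At a level $j\ge6$ we use
\[
r=r_j,\qquad h=\Lambda^{2j},\qquad T=\Lambda^{j-1},\qquad\sigma=24h^2,\qquad\lambda=4r_{j-1},
\]
and define $\delta$ and $\omega$ from $h$ as above. The following inequalities hold because $j\ge6$ and $\Lambda=25\log K$:
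\begin{equation}\label{eq:params}
\sigma T\le r,\qquad\lambda(\log K+1)\le r,\qquad\sigma\le r_{j-1},\qquad\lambda+3h^2+1\le r,\qquad4r\le r(T+1)\le h^3 .
\end{equation}
Since $m\ge1/\gamma$, each of $\omega$, $2r+1$ and $2(T+1)$ is at most $m$.

We define certain subsets of $[m]$, called \emph{states}. The only state of level $J$ is $[m]$. Let $C$ be a state of level $j\ge6$, and compute its cells. For a function $f$ on $C$, put
\[
\mathcal Mf=\sum_{\text{cells }X}(\avg_Xf)\,1_X .
\]
This operator is positive and increases the $\ell_1$ norm by a factor of at most $\omega$. For $z\in C$, let $N_z$ be the neighborhood of $z$ in $G(C,K^{-4r})$, and let
\[
f_z=\sum_{i\ge0}(2\omega)^{-i}\mathcal M^i1_{N_z}.
\]
This function is the unique solution of the linear system $f_z=1_{N_z}+\mathcal Mf_z/(2\omega)$. Using \eqref{eq:nbhd}, we get
\begin{equation}\label{eq:weight}
f_z\ge1_{N_z},\qquad\avg_Cf_z\le2K^{2-4r},\qquad\min_Xf_z\ge\frac{\avg_Xf_z}{2\omega}\quad\text{for every cell }X.
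\end{equation}

A \emph{hub} is a set $\{i\in C:f_z(i)\ge K^{-e}\}$ with $z\in C$ and $e\in\{0,1,\dots,2r\}$. A \emph{successor} of $C$ is a nonempty set obtained from a cell of $C$ by removing at most $n_0=\lceil3\log m\rceil$ hubs. The states of level $j-1$ are the successors of the states of level $j$.

The family $\FF$ consists of all states and all cells computed along the way. It does not depend on the labels. Each state has at most $m^2$ cells and $m^2$ hubs, and hence $2^{O(\log^2m)}$ successors. This gives the size and time bounds of Theorem~\ref{thm:structure}.

\subsection{Searching over the Stages}

Say that a state $C$ of level $j$ \emph{separates} a pair $0\le a<b\le k$ if
\[
\mu(P_a\mid C)\le K^{-4r_j}\qquad\text{and}\qquad\mu(P_b\mid C)\ge K^{-r_j}.
\]
The next lemma shortens the interval between $a$ and $b$ by the factor $\Lambda^{j-1}$, although $r_j$ drops only by the factor $\Lambda^5$. We cover $P_a$ by hubs and let them grow from random starting sizes. A cell that has not yet been engulfed is then close to only a few hubs, and a successor can remove those.

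\begin{lemma}\label{lem:round}
Suppose that every set in $\FF$ is balanced. Let $C$ be a state of level $j\ge6$ that separates $(a,b)$, with $\mu(C)\ge K^{2h^3}\gamma$. Then some successor $C'$ separates a pair $(a',b')$, where
\[
b'-a'-1\le\frac{b-a-1}{T}\qquad\text{and}\qquad\mu(C')\ge K^{-2h^3}\mu(C).
\]
\end{lemma}

\begin{proof}
Since $K^{-4r}\mu(C)\ge\gamma$, Lemma~\ref{lem:cluster} gives a set $Z\subseteq C$ of at most $K$ points whose neighborhoods $N_z$ cover $P_a\cap C$.

\medskip\noindent\emph{Growing the hubs.}
For $z\in Z$, draw independent integers $g_z\ge0$ with $\Pr[g_z\ge i]=2^{-i}$. For $q=0,\dots,T$, let
\[
H_{z,q}=\{i\in C:f_z(i)\ge K^{-\lambda g_z-\sigma q}\},\qquad E_q=\bigcup_{z\in Z}H_{z,q}.
\]
For a cell $X$, put
\[
\rho_z(X,q)=K^{\lambda g_z+\sigma q}\,\frac{\avg_Xf_z}{2\omega}.
\]
If $\rho_z(X,q)\ge1$, then $X\subseteq H_{z,q}$ by \eqref{eq:weight}. Call $z$ \emph{near} $(X,q)$ if $\rho_z(X,q)\ge K^{-\lambda}$.

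Fix $(X,q)$ and condition on the set of near points. For each of them, the condition is a lower bound on $g_z$. With probability $\frac12$, independently of the others, $g_z$ exceeds its least permitted value, and then $\rho_z(X,q)\ge1$. Hence the probability that $X\not\subseteq E_q$ and at least $n_0$ points are near is at most $2^{-n_0}\le m^{-3}$. There are at most $m^3/2$ pairs $(X,q)$. Also, the probability that some $g_z$ exceeds $\log K+1$ is at most $\frac14$. We may thus fix the $g_z$ so that:
\begin{itemize}
\item[(i)] $g_z\le\log K+1$ for every $z\in Z$.
\item[(ii)] Whenever $X\not\subseteq E_q$, fewer than $n_0$ points are near $(X,q)$.
\end{itemize}
By (i) and \eqref{eq:params}, $\lambda g_z+\sigma q\le2r$, so each $H_{z,q}$ is a hub. By \eqref{eq:weight} and Markov's inequality,
\begin{equation}\label{eq:ends}
P_a\cap C\subseteq E_0,\qquad\mu(E_T\mid C)\le K\cdot2K^{2-4r}\cdot K^{2r}\le\tfrac12K^{-r}.
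\end{equation}

\medskip\noindent\emph{Choosing the interval.}
Let $\zeta_q=K^{-r(T+2-q)}$, and let $t(q)$ be the largest $t\in\{a,\dots,b\}$ with $\mu(P_t\setminus E_q\mid C)\le\zeta_q$. By \eqref{eq:ends} it exists, and $t(T)\le b-1$. Both $E_q$ and $\zeta_q$ increase with $q$, so $t(q)$ is nondecreasing. Hence some $q<T$ has $t(q+1)-t(q)\le(b-a-1)/T$. Put
\[
a'=t(q),\qquad b'=t(q+1)+1,\qquad U=(P_{b'}\cap C)\setminus E_{q+1}.
\]
The pair $(a',b')$ has the required length. By the maximality of $t(q+1)$ and \eqref{eq:params},
\[
\mu(U\mid C)>\zeta_{q+1}\ge K^{-r(T+1)}\ge K^{-h^3}.
\]

\medskip\noindent\emph{Choosing the successor.}
Lemma~\ref{lem:zoom} gives a cell $X$ that meets $U$ and satisfies
\begin{equation}\label{eq:cell}
\mu(P_{b'}\mid X)>\delta,\qquad\mu(X\mid C)\ge K^{-3h^2}\zeta_{q+1}.
\end{equation}
Since $X$ meets $U$, it is not contained in $E_{q+1}$. So $\rho_z(X,q+1)<1$ for all $z\in Z$, and by (ii) fewer than $n_0$ points are near $(X,q+1)$. Markov's inequality gives
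\begin{equation}\label{eq:hubmass}
\mu(H_{z,q}\mid X)\le2\omega K^{-\sigma}\rho_z(X,q+1)\le\frac{\delta}{2K}\,\rho_z(X,q+1).
\end{equation}
Let $C'$ be $X$ with the hubs $H_{z,q}$ of the near points removed. By \eqref{eq:hubmass}, this removes at most a $\delta/2$ fraction of $X$. Thus $C'$ is a successor, and
\[
|C'|\ge|X|/2\ge K^{-2h^3}|C|,\qquad\mu(P_{b'}\mid C')\ge\delta/2\ge K^{-\sigma}\ge K^{-r_{j-1}}.
\]

A point of $P_{a'}\cap C'$ lies either in a hub $H_{z,q}$ whose point $z$ is not near, or outside $E_q$. By \eqref{eq:hubmass}, points of the first kind make up at most a $\delta K^{-\lambda}/2$ fraction of $X$. By the definition of $a'$ and \eqref{eq:cell}, the fraction for the second kind is at most $K^{3h^2}\zeta_q/\zeta_{q+1}=K^{3h^2-r}$. Using \eqref{eq:params},
\[
\mu(P_{a'}\mid C')\le\delta K^{-\lambda}+2K^{3h^2-r}\le K^{-\lambda}=K^{-4r_{j-1}} .
\]
Hence $C'$ separates $(a',b')$.
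\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Suppose that every set in $\FF$ is balanced. The state $[m]$ separates $(0,k)$. Apply Lemma~\ref{lem:round} at the levels $J,J-1,\dots,6$. The product of all the factors $K^{-2h^3}$ is at least $K^{-3\Lambda^{6J}}\ge\gamma$, so the hypothesis on $\mu(C)$ holds each time.

We arrive at a state $C$ of level $5$, with $\mu(C)\ge K^{-3\Lambda^{6J}}$, that separates a pair $(a,b)$. By the choice of $J$ we have $b-a-1<1$, so $b=a+1$. The quantity $y_i\inner{\ww_b,\xx_i}$ is at least $1$ on $P_b\setminus P_a$, at least $-B$ on $P_a$, and at least $-\gamma$ elsewhere. Its average over $C$ is therefore at least
\[
K^{-r_5}-(B+1)K^{-4r_5}-\gamma\ge\tfrac12K^{-r_5}.
\]
It follows that $\|\sss_C\|\ge\mu(C)K^{-r_5}/(2B)\ge\gamma$, a contradiction.
\end{proof}

\subsection{Limitation of Norm-Based Approaches}

For $\tau=0$, the vector $\sum_t(B+1)^{k-t}\ww_t$ classifies a cascade with margin one and has norm at most $(B+1)^k$. This gives the Perceptron bound $B^{O(k)}$. A better choice of vector cannot avoid the exponential norm.

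\begin{lemma}\label{lem:norm}
For $B\ge2$, there is a $(k,B,0)$-cascade on which every linear classifier with margin one has norm at least $(B/2)^k$.
\end{lemma}

\begin{proof}
Take the positive examples $\xx_t=\ee_t/B-\ee_{t+1}/2$ for $t<k$, and $\xx_k=\ee_k/B$. They form a cascade with $\ww_t=B\ee_t$. Margin one forces $\ww(k)\ge B$ and $\ww(t)\ge(B/2)\ww(t+1)$ for $t<k$.
\end{proof}

The other standard route is random projection \citep{arriaga2006}. Two examples with opposite labels differ by at least $\frac34$ in their inner product with some $\ww_t$. After projecting to dimension $\tilde O(B^2)$, a lookup table on a net of size $\exp(\tilde O(B^2))$ therefore suffices. Here $\tilde O$ hides logarithms of $k$ and $B$. Table~\ref{tab} compares the methods.

\begin{table}[h]
\centering
\caption{Guarantees for $(k,B,0)$-cascades at constant error.}\label{tab}
\medskip
\begin{tabular}{lll}
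\toprule
Method & Examples & Time\\
\midrule
Empirical risk minimization & $O(k^2B^2)$ & $\exp(\poly(k,B))$\\
Linear programming & $O(d)$ & polynomial in the input size\\
Perceptron & $(B+1)^{O(k)}$ & $(B+1)^{O(k)}$\\
Projection and lookup & $\exp(\tilde O(B^2))$ & $\exp(\tilde O(B^2))$\\
Boosted \emph{CellRule} & $\exp((kB)^{o(1)})$ & $\exp((kB)^{o(1)})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

Decision lists were introduced by \citet{rivest1987}. \citet{blum1992} asked whether they can be learned when the number of attributes is unbounded. Few alternations between the labels make the problem easier \citep{dhagat1994}. For general lists of length $k$ over $d$ variables, \citet{klivans2006} gave an algorithm with $2^{\tilde O(k^{1/3})}\log d$ examples and time $d^{\tilde O(k^{1/3})}$, and \citet{podolskii2022} refined the polynomial constructions behind it. These methods use the fact that each rule is a known Boolean feature. In return, they handle dense Boolean inputs with a logarithmic dependence on $d$ in the sample size, which our Euclidean normalization does not provide. Our theorem concerns rules that are unknown directions, and that may take small nonzero values on the examples they pass on.

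Cascades are widely used in vision \citep{viola2001}. For $\tau=0$, our definition is a quantitative form of facial reduction \citep{borwein1981}. Classifying the points of large margin and recursing on the rest is also central to the halfspace learner of \citet{bfkv1998}, whose guarantees depend on the dimension. Recent algorithms learn functions of halfspaces \citep{alman2026} and polyhedra with a margin \citep{patel2026}. They address different classes, with running times exponential in a power of the dimension or of the inverse margin. The search for a large region in which one rule of a list dominates also appears in lower bounds for decision lists \citep{impagliazzo2010,chattopadhyay2019}.

Several steps of our proof adapt known ideas. The comparison of Frobenius norms in Lemma~\ref{lem:children} is the argument of \citet{arora2010} that many large eigenvalues force a small non-expanding set. Inequality \eqref{eq:peel} is a normalized version of the bound of \citet{hayes2006} on the spectral radius of a graph with an orientation of small out-degree. The functions $f_z$ come from the Rubio de Francia iteration for weights \citep{garcia1985}. The random starting sizes, and the memoryless argument for property (ii), come from graph decomposition \citep{linial1993,miller2013}. Placing the test point inside a stored sample follows the reductions from learning to refutation \citep{vadhan2017,kothari2018}. Our contribution is to combine these tools into a tree of cells that follows rare stages, and into the search of Lemma~\ref{lem:round}.

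\section{Summary}

We extended rules-first classifiers to any number of ordered stages, each an arbitrary direction of bounded norm. The margin of such a classifier can be exponentially small in the number of stages. We showed that it can nevertheless be learned in time $\exp((kB)^{o(1)})$, in any dimension and with any kernel, with no assumption on the distribution of the inputs.

The result has clear limits. The running time is not polynomial, and the constants make the algorithm impractical, so we report no experiments. We do not know whether cascades can be learned in polynomial time. The theorem does not cover members of $\mathcal H_{2,0}$ whose large weights nearly cancel, and it tolerates only a very small $\tau$. It also leaves open the question of \citet{cohen2019} of whether $kB+B^2$ examples are optimal for efficient learners in their two-stage model.

\end{document}
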